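\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{\bf Causal Data Fusion for Panel Data with\\ Reference-Only Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treated unit has no pre-intervention record, its counterfactual outcome can be estimated with the help of a second panel, called the reference domain. Yang, Lee, K\"ohler and Ghassami bounded the bias of synthetic control in this setting. If some latent factors act only on the reference domain, their bound does not vanish, and it grows like $\sqrt{\log J}$ with the number $J$ of donors. We show that no estimator improves on this order under their hypotheses alone. We then remove the term under three conditions: independence, shared factors that load on both domains, and donor leverage at most $K$. No matching condition, instrument, or long panel is needed. Our first estimator has bias $O(J^{-1/(4m)})$ however weak the shared factors are, where $m$ is the largest degree of a Hermite polynomial whose zeros all lie in $[-K,K]$. This is the minimax rate for the bias conditional on the donors, and the minimax value tends to zero if and only if $K^2=o(\log J)$. When the factor strength is bounded below, our second estimator has bounded variance and bias $e^{-\Omega(J)}$. An exponent linear in $J$ is best possible.\\

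\noindent{\bf Keywords:} Causal Inference; Data Fusion; Panel Data; Errors in Variables; Minimax Rates
\end{abstract}

\section{Introduction}
\label{sec:intro}

An intervention that responds to an emergency often begins before the outcome of interest has ever been recorded. The treated unit then has no history on which it can be matched to untreated donors, and the synthetic control method \citep{abadie} does not apply. \citet{yang} proposed to match instead on a related outcome for the same units. In their application, vaccination rates in one sub-population of each city supply the weights used to evaluate a campaign aimed at another.

The two domains will rarely be driven by exactly the same latent factors. A factor that acts only on the reference domain is a measurement error that does not average out over time, and matching selects donors partly on this error. The main result of \citet[Theorem~4]{yang} reflects this through a term of order $\sqrt{\log J}$, where $J$ is the number of donors. Neither more periods nor more donors reduce that term.

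In this paper we remove it. The idea is to use the donors' outcomes in the target domain, which play no part in the choice of synthetic control weights, to separate shared from domain-specific variation. We give two methods. \emph{Cumulant data fusion} attains a polynomial rate uniformly over the strength of the shared factors, and we prove a matching lower bound for its conditional bias. \emph{Iterated data fusion} has exponentially small bias when the strength is bounded below. Both allow the reference-only factors to have the very same loadings as the shared ones. Our hypotheses are not nested with those of \citet{yang}: we drop their matching conditions and add three others. We prove that some addition is unavoidable, and that under our hypotheses weights computed from the reference domain still have bias bounded away from zero.

Bias caused by noise in the matching variables has been studied by \citet{ferman} and \citet{hirshberg}, among others. For short panels with many donors, \citet{imbens} remove it using serially independent errors. \citet{fusejima} obtain an asymptotic $O_p(J^{-1/2})$ remainder when nonlinear functions of observed covariates are relevant instruments. Our estimators have the same regression form as theirs, but reference-only factors are serially dependent and we may have no covariates. We rely instead on identification through non-Gaussianity, which goes back to \citet{geary} and \citet{reiersol}; see also \citet{erickson} and, for confounded regression, \citet{nath}. The closest results are those of \citet{ge}, who recover the linear map between two views when a fourth cumulant tensor has full rank, and \citet{benmoshe}, who obtains root-$n$ asymptotic normality from derivatives of the log characteristic function when the errors are mutually independent or jointly normal. We impose no condition on any particular cumulant and allow arbitrary dependence among the errors within a domain. To our knowledge, the minimax rate, the threshold on the leverage, and the exponential bias bound are new in the errors-in-variables model as well.

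Section~\ref{sec:desc} sets out the model and the limits of the existing bound. Sections~\ref{sec:cum} and~\ref{sec:it} present the two methods with their lower bounds, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Problem Description}
\label{sec:desc}

Unit $1$ is treated throughout, and units $2,\dots,J+1$ are untreated donors. We observe covariates $X_i,Z_i$, target outcomes $Y_{i,s}$ for $s\le S$, and reference outcomes $F_{i,t}$ for $t\le T$. The factor model of \citet{yang} is
\begin{equation}
\label{eq:factor}
\begin{aligned}
Y_{i,s}^{(0)}&=\varrho_s+\varphi_s^\top X_i+\vartheta_s^\top\mu_i+\tilde\vartheta_s^\top\tilde\mu_i^Y+\varepsilon_{i,s},
\qquad Y_{i,s}=Y_{i,s}^{(0)}+\alpha_s1\{i=1\},\\
F_{i,t}&=\rho_t+\phi_t^\top Z_i+\theta_t^\top\mu_i+\tilde\theta_t^\top\tilde\mu_i^F+\epsilon_{i,t}.
\end{aligned}
\end{equation}
The latent factors $\mu_i$ are shared, whereas $\tilde\mu_i^Y$ and $\tilde\mu_i^F$ belong to one domain each. Intercepts, loadings and effects are unknown constants. The parameter of interest is $\psi_0=S^{-1}\sum_s\alpha_s$. We write $Y_i=S^{-1}\sum_sY_{i,s}$. The norm $\|\cdot\|$ is Euclidean or Hilbert--Schmidt, and $C\ge1$ is a universal constant that may change between occurrences.

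\subsection{The Existing Bound}

\citet{yang} study $\hat\psi^{sc}=Y_1-\sum_{i\ge2}w_iY_i$, for simplex weights that almost surely match the reference outcomes and both covariate vectors with root mean squared error at most $c$. They assume that the $\epsilon_{i,t}$ are i.i.d., centered and sub-Gaussian with variance proxy $\bar\sigma^2$, and likewise each family of domain-specific factors with proxy $\tau^2$. The target-only factors and shocks are centered and independent of the remaining variables, which determine the weights. They also assume $T^{-1}\sum_t\theta_t\theta_t^\top\succeq\underline\xi I$. With bars denoting bounds on the norms of the loadings, and $d_t,d_r$ the dimensions of $X_i,Z_i$, their Theorem~4 states that
\begin{equation}
\label{eq:old}
|\E\hat\psi^{sc}-\psi_0|\le\bar\varphi\sqrt{d_t}\,c+\frac{\bar\vartheta\bar\theta}{\underline\xi}
\Big\{(1+\bar\phi\sqrt{d_r})\,c+\bar\sigma\sqrt{\frac{2\log(2J)}{T}}+2\bar{\tilde\theta}\tau\sqrt{\log(2J)}\Big\}.
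\end{equation}
Under these hypotheses alone, the order of the last term cannot be improved by any estimator.

\begin{theorem}
\label{thm:imp}
Let $J\ge3$, $S,T\ge1$ and $\tau>0$. There are two processes that satisfy the hypotheses of \eqref{eq:old} with $c=\bar\sigma=0$ and $\bar\vartheta=\bar\theta=\bar{\tilde\theta}=\underline\xi=1$, give the data the same law, and have
$\psi_0=\pm(\frac12-\frac1J)\,\tau\sqrt{2\log(J-1)}$.
\end{theorem}

\subsection{Assumptions}

Treat the covariates as shared factors that are observed without error. Put $\eta_i=(\mu_i,X_i,Z_i)$ and
\[
\bF_i=\big(T^{-1/2}(F_{i,t})_{t\le T},X_i,Z_i\big),\qquad
\bY_i=\big(S^{-1/2}(Y^{(0)}_{i,s})_{s\le S},X_i,Z_i\big).
\]
Then \eqref{eq:factor} reads
\[
\bF_i=\text{constant}+\Lambda_F\eta_i+U_i,\qquad \bY_i=\text{constant}+\Lambda_Y\eta_i+V_i,
\]
where $U_i$ and $V_i$ collect the domain-specific factors and shocks. For a donor, $\bY_i$ is observed and $Y_i=e^\top\bY_i$, where $e=(S^{-1/2}1_S,0,0)$ is a unit vector. Let $\eta$ be the factor vector of a uniformly chosen donor, with mean $\bar\eta$ and covariance $\Sigma$.

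\begin{assumption}[Independence and scale]
\label{as:ind}
The units are independent. For each donor, $\eta_i,U_i,V_i$ are independent, and the laws of $U_i$ and $V_i$ are the same for all donors. For all units, $U_i$ and $V_i$ are centered, $\E e^{\|U_i\|^2}\le2$ and $\E\|V_i\|^4\le1$. The operator norms of $\Lambda_F\Sigma^{1/2}$ and $\Lambda_Y\Sigma^{1/2}$ are at most $1$.
\end{assumption}

The $\eta_i$ may be fixed, or random with different laws. The numerical bounds fix the unit of measurement. Suppose the sub-Gaussian and loading conditions behind \eqref{eq:old} hold, and that $\Sigma$ and the fourth moments of $\varepsilon_{i,s}$ are bounded. Then they can be arranged by dividing all variables by a constant free of $J$, $S$ and $T$.

\begin{assumption}[Shared factors act on both domains]
\label{as:load}
For some $D\ge1$ and all $x$,
$D^{-1}\|\Lambda_Fx\|\le\|\Lambda_Yx\|\le D\|\Lambda_Fx\|$.
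\end{assumption}

This follows from the loading conditions behind \eqref{eq:old} if $S^{-1}\sum_s\vartheta_s\vartheta_s^\top$ also has eigenvalues bounded below. In that case the singular values of both $\Lambda_F$ and $\Lambda_Y$ are bounded above and below.

\begin{assumption}[Bounded leverage]
\label{as:lev}
For some $K,\Delta\ge1$, all $x$ and all donors $i$,
\[
\{x^\top(\eta_i-\bar\eta)\}^2\le K^2\,x^\top\Sigma x\quad\text{almost surely},\qquad
\E\{x^\top(\eta_1-\bar\eta)\}^2\le\Delta^2\,x^\top\Sigma x.
\]
\end{assumption}

Thus no donor lies more than $K$ standard deviations from the mean in any direction. If $\eta_i$ has $d$ independent uniform coordinates, the distribution used in the simulations of \citet{yang}, then $K=\sqrt{3d}$. One may take $\Delta=K$ when $\eta_1$ is in the convex hull of the donors' factors, but the treated unit may also lie outside the hull.

Let $\Omega=\Lambda_F\Sigma\Lambda_F^\top$. For $\lambda\in[0,1]$, let $\mathcal P(K,\Delta,D,\lambda)$ be the class of processes, with any numbers of factors and covariates, that satisfy Assumptions~\ref{as:ind}--\ref{as:lev} and in which every nonzero eigenvalue of $\Omega$ is at least $\lambda^2$. We call $\lambda$ the \emph{strength}. The value $\lambda=0$ imposes no restriction.

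The first example shows that these assumptions do not rescue weights computed from the reference domain. The second shows that Assumption~\ref{as:load} cannot be dropped. In both, $r_i,r_i',r_i''$ are independent uniform signs.

\begin{example}
\label{ex:w}
Let $F_{i,t}=F_i=(r_i+r_i')/2$ and $Y^{(0)}_{i,s}=\mu_i$, with $r_1$ replaced by $1$. In one process $\mu_i=r_i/2$ and $\tilde\mu_i^F=r_i'/2$. In another, $\mu_i=F_i$ and $\tilde\mu_i^F=0$. Both belong to $\mathcal P(\sqrt2,1,1,1/2)$. For any weights computed from the $F_i$, put $q=\E\sum_{i\ge2}w_iF_i$. The two biases of $\hat\psi^{sc}$ are $(1-q)/2$ and $1/2-q$. One of them is at least $1/6$ in absolute value, whatever $J$ and $T$ are.
\end{example}

\begin{example}
For donors, let $Y_i=r_i$ and $(F_{i,1},F_{i,2})=(r_i+r_i',\,r_i'+r_i'')$. We may take $\mu_i=(r_i,r_i')$, shift it by $(-1,1)$ for unit $1$, and set $\psi_0=1$. We may instead take $\mu_i=(r_i,r_i'')$, shift it by $(0,1)$, and set $\psi_0=0$. The data have the same law. After rescaling, only Assumption~\ref{as:load} fails.
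\end{example}

\section{Cumulant Data Fusion}
\label{sec:cum}

By Assumption~\ref{as:load}, the map $\Lambda_Fx\mapsto e^\top\Lambda_Yx$ is a well-defined linear functional of norm at most $D$. Hence there is a vector $b^\circ$ with $\Lambda_F^\top b^\circ=\Lambda_Y^\top e$ and $\|b^\circ\|\le D$. It converts expected differences in the reference domain into expected differences in the target domain. Regressing $Y_i$ on $\bF_i$ does not recover it, because $\bF_i$ contains $U_i$.

Put the donors in a uniformly random order $\pi$, and cut the first $4N$ into $N=\lfloor J/8\rfloor$ quadruples. A subscript $0$ on a unit-level variable denotes its average over the remaining donors, of whom there are at least $J/2$. Both of our estimators have the form
\[
\hat\psi(b)=Y_1-Y_0-b^\top(\bF_1-\bF_0),
\]
with $b$ computed from the quadruples.

For a quadruple $(i_1,\dots,i_4)$ and $j\le3$, write $\dot\bF_j=\bF_{i_j}-\frac13(\bF_{i_1}+\bF_{i_2}+\bF_{i_3})$, and use the dot in the same way for other variables. Let $W=\frac19(\bF_{i_1}+\bF_{i_2}+\bF_{i_3}-3\bF_{i_4})$. Let $\Phi(w)=(w^{\otimes l}/\sqrt{l!})_{l\ge0}$, which takes values in a Hilbert space and satisfies $\langle\Phi(w),\Phi(w')\rangle=e^{w^\top w'}$. Define a vector and a linear map by
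\begin{equation}
\label{eq:stat}
\hat g=\sum_{j=1}^3\Psi_j\,\dot Y_j,\qquad
\hat Gb=\sum_{j=1}^3\Psi_j\,(b^\top\dot\bF_j),\qquad
\text{where }\Psi_j=\Phi(W)\otimes\dot\bF_j\otimes\dot\bY_j.
\end{equation}
The residual $\hat g-\hat Gb^\circ$ has mean exactly zero, whatever the laws of $U_i$ and $V_i$ (Lemma~\ref{lem:eq}). It is a third sample cumulant across the two domains, multiplied by functions of the sample mean, and so it carries information on cumulants of every order from three upward. The construction is related to characterizations of the normal law by constant regression on the sample mean \citep{lukacs}.

Let $(\bar G,\bar g)$ be the average of $(\hat G,\hat g)$ over all $N$ quadruples, and set
\[
\hat\psi^{cu}=\hat\psi(\hat b),\qquad \hat b=\arg\min_{\|b\|\le D}\|\bar g-\bar Gb\|,
\]
taking the minimizer of least norm. This is a finite-dimensional least squares problem whose coefficients are computed from the kernel $e^{w^\top w'}$. It does not use $K$, $\Delta$, $\lambda$ or the number of factors.

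We measure its error by the \emph{conditional bias}
\[
\mathcal B(\hat\psi)=\E\big|\E[\hat\psi\mid\mathcal D]-\psi_0\big|\ \ge\ |\E\hat\psi-\psi_0|,
\]
where $\mathcal D$ consists of the donors' data and any auxiliary randomization. Only the randomness of the treated unit is averaged inside the absolute value. Let $H_j$ be the orthonormal Hermite polynomials for the standard normal law, and let $h_j$ be the largest zero of $H_j$. Thus $h_2=1$, $h_3=\sqrt3$, $h_4\approx2.33$ and $h_5\approx2.86$. Define
\[
r_m(J,\lambda)=\min\big\{J^{-1/(4m)},\ \lambda^{1-2m}J^{-1/2}\big\},\qquad r_m(J,0)=J^{-1/(4m)}.
\]

\begin{theorem}
\label{thm:up}
Let $J\ge8$, let $m\ge2$ satisfy $K<h_{m+1}$, and put $\delta=\min\{1,h_{m+1}^2-K^2\}$. For every process in $\mathcal P(K,\Delta,D,\lambda)$,
\[
|\E\hat\psi^{cu}-\psi_0|\le\mathcal B(\hat\psi^{cu})\le\frac{C\Delta D^2}{\delta}\;r_m(J,\lambda/C).
\]
\end{theorem}

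Unlike \eqref{eq:old}, this bound has no matching term, and it tends to zero as $J$ grows with $S$ and $T$ fixed. The next result shows that its form is forced by the problem.

\begin{theorem}
\label{thm:low}
Let $m\ge2$, $K\ge h_m$, $\Delta\ge2$, $D\ge2$ and $\lambda\le1/20$. For all $J,S,T\ge1$ and every integrable estimator $\hat\psi$,
\[
\sup_{\mathcal P(K,\Delta,D,\lambda)}\mathcal B(\hat\psi)\ge\frac{\Delta}{C}\;r_m(J,C\lambda).
\]
\end{theorem}

For fixed $D$ and $K\in[h_m,h_{m+1})$, the minimax conditional bias therefore has exact order $\Delta\,r_m(J,\lambda)$, jointly in $J$, $\lambda$ and $\Delta$. The exponent jumps whenever $K$ reaches one of the $h_m$. The reason is that a standardized law on $[-K,K]$ can share its first $2m-1$ moments with the normal law, but not its first $2m$. Since the constants $C$ are universal, $K$ may also grow with $J$.

\begin{corollary}
\label{cor}
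Fix $\Delta,D\ge2$. For all $K\ge1$ and $J\ge8$,
\[
\frac\Delta C\,J^{-1/K^2}\le\inf_{\hat\psi}\sup_{\mathcal P(K,\Delta,D,0)}\mathcal B(\hat\psi)\le C\Delta D^2J^{-1/(4K^2+8)}.
\]
In particular, the minimax conditional bias tends to zero if and only if $K^2=o(\log J)$.
\end{corollary}

\begin{remark}
The same estimator does better on easier instances. Suppose that $\sum_{j=1}^k|\E H_j(\zeta)|\ge\delta'>0$ for every standardized projection $\zeta$ of $\eta$. Using this in place of Lemma~\ref{lem:herm} gives Theorem~\ref{thm:up} with $2m$ replaced by $k$ and with constants depending on $k$, $K$ and $\delta'$. For $d$ independent uniform coordinates one can take $k=4$, because every standardized projection has fourth cumulant at most $-6/(5d)$.
\end{remark}

\section{Iterated Data Fusion}
\label{sec:it}

The quantity bounded in \eqref{eq:old} is the unconditional bias. When $\lambda>0$, it can be made far smaller than $J^{-1/2}$. The estimating equation is exactly unbiased, so bias enters only when the equation is inverted. Algorithm~\ref{alg} computes a rough inverse once and then corrects it repeatedly with fresh donors. Each correction reduces the remaining bias by a constant factor. Inversion by a Neumann series with independent samples is a known device \citep[see, e.g.,][]{agarwal}, and the pilot is chosen by the median rule of \citet{nemirovsky}. The difficulties here are that the rank is unknown, that the statistics are unbounded, and that batches of non-identically distributed donors are dependent through the random split.

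\begin{algorithm}[t]
\textbf{Input:} the $N$ quadruples, a threshold $\gamma$, and a batch size $n\le N/3$.

\textbf{Split:} put $L=\lfloor N/(3n)\rfloor$. Form $2L-1$ pilot batches and $L$ update batches of $n$ quadruples each, and average \eqref{eq:stat} within each batch.

\textbf{Pilot:} among the $2L-1$ pilot averages of $\hat G$, let $\hat G_*$ be one that is the center of a smallest closed ball containing at least $L$ of them. Let $\hat G^\dagger$ be the pseudo-inverse of $\hat G_*$ after all singular values at most $\gamma/2$ have been set to zero.

\textbf{Set} $b_0=0$.

\For{the update batches $\ell=1,\dots,L$, with averages $(\hat G_\ell,\hat g_\ell)$}{
$b_\ell=b_{\ell-1}+\hat G^\dagger(\hat g_\ell-\hat G_\ell b_{\ell-1})$.
}

\textbf{Return} $\hat\psi^{it}=\hat\psi(b_L)$.
\caption{Iterated data fusion}
\label{alg}
\end{algorithm}

\begin{theorem}
\label{thm:exp}
There is a universal constant $C_0$ with the following property. Let $m$ and $\delta$ be as in Theorem~\ref{thm:up}, let $\lambda>0$, and run Algorithm~\ref{alg} with
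\[
\gamma=\frac\delta D\Big(\frac\lambda{C_0}\Big)^{2m},\qquad n=\big\lceil C_0^{2m}\gamma^{-2}\big\rceil.
\]
If $J\ge24n$, then for every process in $\mathcal P(K,\Delta,D,\lambda)$,
\[
|\E\hat\psi^{it}-\psi_0|\le18\,\Delta D\cdot4^{-\lfloor J/(24n)\rfloor},
\qquad \E(\hat\psi^{it}-\psi_0)^2\le C\Delta^2D^2.
\]
\end{theorem}

For fixed $K$ and $D$, the bias is thus at most a constant times $\Delta\exp(-c'\lambda^{4m}J)$, with $c'>0$. In Example~\ref{ex:w}, where every choice of reference-domain weights has worst-case bias at least $1/6$, it is at most $Ce^{-J/C}$. Decay faster than exponential is impossible, even with no restriction on the variance.

\begin{theorem}
\label{thm:explow}
Let $K>1$ and $\lambda\le1/K$. Every integrable estimator satisfies
\[
\sup_{\mathcal P(K,\Delta,D,\lambda)}|\E\hat\psi-\psi_0|\ge\frac\Delta K\Big(\frac{K-1}{K+1}\Big)^J.
\]
\end{theorem}

\section{Conclusion}
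\label{sec:conc}

Reference-only latent factors leave a persistent bias in weights computed from the reference domain. Under independence, comparable loadings and bounded leverage, the donors' target outcomes suffice to remove it. We determined the minimax order of the conditional bias, and showed that for fixed $K>1$ and fixed strength $0<\lambda\le1/K$ the minimax unconditional bias is $e^{-\Theta(J)}$.

These guarantees come from a large donor pool. The constants have not been optimized, and we claim no gain over \eqref{eq:old} for a few dozen donors. Both methods need bounds on the scale of the data and on $D$, and the iterated method also needs bounds on $K$ and $\lambda$. Theorems~\ref{thm:exp} and~\ref{thm:explow} agree on the order of the exponent in $J$ but not on its dependence on $\lambda$ and $K$, which we leave open.

\newpage
\appendix
\section{Proofs}

We use the following standard facts. For (H1)--(H3) see \citet{szego}; (H4) is the hypercontractive inequality of \citet{nelson}.
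\begin{itemize}
\item[(H1)] $e^{zx-z^2/2}=\sum_jH_j(x)z^j/\sqrt{j!}$, and $j-1\le h_j^2\le4(j-1)$.
\item[(H2)] (Gauss quadrature.) There is a law on the zeros of $H_m$ whose first $2m-1$ moments are those of $\mathcal N(0,1)$.
\item[(H3)] (Mehler's formula.) For $|a|<1$, the density of $\mathcal N(ay,1-a^2)$ with respect to $\mathcal N(0,1)$ is $x\mapsto\sum_ja^jH_j(y)H_j(x)$.
\item[(H4)] Under the standard normal law on $\mathbb R^2$, for $p\ge2$,
$\|\sum_{j,l}c_{jl}H_j(x)H_l(y)\|_{L^p}^2\le\sum_{j,l}(p-1)^{j+l}c_{jl}^2$.
\end{itemize}

\section*{Proof of Theorem \ref{thm:imp}}

Put $p=1/J$, $a=\tau\sqrt{2\log(J-1)}$ and $f=a(1/2-p)$. For a Bernoulli$(p)$ variable $\beta$, the Kearns--Saul inequality \citep[see][]{berend} states that
\[
\E e^{z(\beta-p)}\le\exp\Big\{\frac{(1-2p)z^2}{4\log((1-p)/p)}\Big\}\qquad(z\in\mathbb R).
\]
Hence $a(\beta-p)$ is sub-Gaussian with variance proxy $\tau^2$.

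Order $\{0,1\}^J$ with the zero vector first and the all-ones vector last. Apply the quantile function of the product Bernoulli$(p)$ law to $u$ and to $1-u$, where $u$ is uniform on $[0,1]$. This gives two vectors $\beta^+,\beta^-$, indexed by the donors, each with i.i.d.\ coordinates. Each of the two extreme vectors has probability less than $1/2$, so $\beta^+$ and $\beta^-$ are never both zero and never both all ones. For donors put
\[
\omega_i^\pm=a(\beta_i^\pm-p),\qquad F_{i,t}=F_i=\tfrac12(\omega_i^++\omega_i^-),\qquad Y_{i,s}=\tfrac12(\omega_i^--\omega_i^+).
\]
Then $\min_iF_i\le f\le\max_iF_i$ almost surely.

In process $\pm$, take $\theta_t=\tilde\theta_t=1$ and $\vartheta_s=\pm1$. For donors take $\tilde\mu_i^F=\omega_i^\pm$ and $\mu_i=F_i-\omega_i^\pm$, with all other terms zero. Both processes produce the donor data above. Let $\omega,\omega'$ be fresh independent copies of $a(\beta-p)$, and set
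\[
\tilde\mu_1^F=\omega,\qquad\mu_1=f-\omega,\qquad\varepsilon_{1,s}=\pm\omega',\qquad\alpha_s=\mp f.
\]
Then $F_{1,t}=f$, so exactly matching simplex weights can be computed from the reference outcomes. Also $Y_{1,s}=\pm(\omega'-\omega)$ is symmetric and independent of the donors. The data have the same law in both processes, while $\psi_0=\mp f$. \qed

\section*{Proof of Theorem \ref{thm:up}}

Let $P$ be the orthogonal projection onto the range of $\Omega$, and put $\|v\|_\Omega=(v^\top\Omega v)^{1/2}$. Then
$\lambda\|Pv\|\le\|v\|_\Omega\le\|Pv\|$.
For a list $\mathbf i$ of four donor labels, possibly with repetitions, let $M(\mathbf i)=(G(\mathbf i),g(\mathbf i))$ be the mean of $\hat M=(\hat G,\hat g)$ computed from four \emph{independent} units with the laws of those donors. Let $M=(G,g)=J^{-4}\sum_{\mathbf i}M(\mathbf i)$. This is the mean of $\hat M$ for four i.i.d.\ units whose factors are distributed as $\eta$ and are independent of their errors.

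\begin{lemma}
\label{lem:eq}
For every $\mathbf i$, we have $\E\|\hat M\|^2\le B^2$ with $B=Ce^{K^2}$, and
\begin{equation}
\label{eq:signal}
G(\mathbf i)v=\E\Big[\Phi(W)\otimes\sum_{j=1}^3\Lambda_F\dot\eta_j\otimes\Lambda_Y\dot\eta_j\;(v^\top\Lambda_F\dot\eta_j)\Big].
\end{equation}
Moreover $g(\mathbf i)=G(\mathbf i)b^\circ$ and $G(\mathbf i)=G(\mathbf i)P$.
\end{lemma}

\begin{proof}
Label the four units $1,\dots,4$. Assumptions~\ref{as:ind} and~\ref{as:lev} bound both $\|\Lambda_F(\eta_j-\bar\eta)\|$ and $\|\Lambda_Y(\eta_j-\bar\eta)\|$ by $K$. Hence $\|W\|^2\le\frac13(4K^2+\sum_{j\le4}\|U_j\|^2)$. Also
\[
\|\hat M\|\le e^{\|W\|^2/2}\sum_{j\le3}\|\dot\bF_j\|\,\|\dot\bY_j\|\,(\|\dot\bF_j\|+\|\dot\bY_j\|).
\]
After squaring, the $\|V_j\|$ appear with total degree at most four and are independent of the $U_j$. A fixed power of $\|U_j\|$ times $e^{\|U_j\|^2/3}$ is at most $Ce^{\|U_j\|^2}$. Thus $\E\|\hat M\|^2\le CK^6e^{4K^2/3}\le Ce^{2K^2}$.

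Now condition on all $\eta_j$, on unit $4$, and on the two unordered triples $\{U_1,U_2,U_3\}$ and $\{V_1,V_2,V_3\}$. This fixes $W$. The two triples are assigned to the units by independent uniform permutations. So $\dot U_j$ and $\dot V_j$ are conditionally independent and centered, with laws that do not depend on $j$. Expand each product of three dotted variables in \eqref{eq:stat} into terms in $\dot\eta_j$, $\dot U_j$ and $\dot V_j$. Each product involves both domains, so no term consists of three $U$'s or three $V$'s. A term with exactly one $U$, or exactly one $V$, has conditional mean zero. A term with one $\eta$ and two $U$'s, or one $\eta$ and two $V$'s, has conditional mean equal to a fixed linear function of $\dot\eta_j$, and $\sum_j\dot\eta_j=0$.

Only the term with three $\eta$'s remains. This gives \eqref{eq:signal}, and the same formula for $g(\mathbf i)$ with $e^\top\Lambda_Y=b^{\circ\top}\Lambda_F$ in place of $v^\top\Lambda_F$. Finally, $\Lambda_F\dot\eta_j$ lies in the range of $\Omega$ almost surely.
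\end{proof}

The next two lemmas bound $G$ from below.

\begin{lemma}
\label{lem:key}
Let $\|v\|=1$, $\sigma=\|v\|_\Omega>0$ and $\zeta=v^\top\Lambda_F(\eta-\bar\eta)/\sigma$. For every integer $k\ge3$,
\[
\min\Big\{1,\sum_{j=1}^k|\E H_j(\zeta)|\Big\}\le e^{C(k+K^2)}D\,\sigma^{-k}\|Gv\|.
\]
\end{lemma}

\begin{proof}
The variable $\zeta$ has mean $0$ and variance $1$, with $|\zeta|\le K$, and $\sigma\le1$. Put $\Gamma(z)=\E e^{z\zeta}$ and
\[
f=\Gamma^2\Gamma'''-3\Gamma\Gamma'\Gamma''+2(\Gamma')^3 .
\]
This function is entire, and it equals $\Gamma^3(\log\Gamma)'''$ near the real line. For three i.i.d.\ variables, the mean of $\sum_j\dot\zeta_j^3$ is $2/3$ times their third cumulant. Apply this under the law tilted by $e^{z\zeta}$ for real $z$, and continue analytically, to get
\[
\E\Big[e^{z(\zeta_1+\zeta_2+\zeta_3)}\sum_{j\le3}\dot\zeta_j^3\Big]=\tfrac23f(z)\qquad(z\in\mathbb C).
\]

\emph{Testing $Gv$.} By Assumption~\ref{as:load} there is $v'$ with $\Lambda_Y^\top v'=\Lambda_F^\top v$ and $\|v'\|\le D$. By \eqref{eq:signal}, the bilinear pairing of $Gv$ with $\Phi(9zv/\sigma)\otimes v\otimes v'$ equals $\frac23\sigma^3Q(z)f(z)$, where
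\[
Q(z)=\E\exp\big\{-3z\zeta_4+(z/\sigma)\,v^\top(U_1+U_2+U_3-3U_4)\big\}.
\]
With $\omega=\frac32D\sigma^{-3}\|Gv\|$, the Cauchy--Schwarz inequality gives
\[
|Q(z)f(z)|\le\omega\,e^{41|z|^2/\sigma^2}.
\]
Since $y\|U\|\le\|U\|^2+y^2/4$, the function $Q$ is entire and $|Q(z)|\le16\exp(3K|z|+3|z|^2/\sigma^2)$. Also $Q(0)=1$.

\emph{Dividing by $Q$.} We claim that
\begin{equation}
\label{eq:f}
|f(z)|\le\omega\,e^{C(k+K^2)}\qquad\text{for }|z|\le\sigma\sqrt k .
\end{equation}
If $\omega=0$, then $f\equiv0$. Otherwise consider averages over the circle $|z|=2\sigma\sqrt k$. By Jensen's formula the average of $\log|Q|$ is nonnegative. So the average of its negative part $\log^-|Q|$ is at most that of its positive part, which is at most $C(k+K^2)$. Because $\log^+|f/\omega|\le\log^+|Qf/\omega|+\log^-|Q|$, the average of $\log^+|f/\omega|$ is also at most $C(k+K^2)$. This function is subharmonic, and the Poisson kernel is at most $3$ on the disc of half the radius. This proves \eqref{eq:f}.

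\emph{Passing to Hermite moments.} For a power series $u=\sum_lu_lz^l$, write $[u]_j=\sum_{l\le j}|u_l|k^{l/2}$. This seminorm is submultiplicative. Cauchy's estimate and \eqref{eq:f} give $[f]_{k-3}\le k\omega e^{C(k+K^2)}\sigma^{3-k}$, and therefore
\[
\beta:=k^{3/2}e^{3k/2}[f]_{k-3}\le e^{C(k+K^2)}D\sigma^{-k}\|Gv\|.
\]
It suffices to bound the left side of the lemma by $10\beta$, so assume $\beta\le1/10$. The series $\kappa(z)=\log\Gamma(z)-z^2/2$ has $[\kappa]_2=0$ and satisfies $\kappa'''=fe^{-3z^2/2}e^{-3\kappa}$. Thus, for $3\le j\le k$,
\[
[\kappa]_j\le k^{3/2}[\kappa''']_{j-3}\le\beta\exp(3[\kappa]_{j-3}).
\]
As $e^{0.6}<2$, induction gives $[\kappa]_k\le2\beta$. By (H1), $e^{\kappa(z)}=\sum_j\E H_j(\zeta)z^j/\sqrt{j!}$. Since $j!\le k^j$ for $j\le k$,
\[
\sum_{j=1}^k|\E H_j(\zeta)|\le[e^\kappa-1]_k\le e^{2\beta}-1\le3\beta.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:herm}
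If $|\zeta|\le K<h_{m+1}$, then
$\displaystyle\sum_{j=1}^{2m}|\E H_j(\zeta)|\ge\frac{h_{m+1}^2-K^2}{(4m+4)\,7^{m-1}}$.
\end{lemma}

\begin{proof}
This is a quantitative form of a classical quadrature argument. Write $h=h_{m+1}$, and let $\mathsf Z$ be standard normal. Let $q(x)$ be the polynomial $H_{m+1}(x)/(x^2-h^2)$, rescaled so that $\E q(\mathsf Z)^2=1$. It has degree $m-1$ and so is orthogonal to $H_{m+1}$, which means that $\E[(\mathsf Z^2-h^2)q(\mathsf Z)^2]=0$. The polynomial $p(x)=(K^2-x^2)q(x)^2=\sum_{j\le2m}p_jH_j(x)$ therefore has $p_0=K^2-h^2$. Since $\E p(\zeta)\ge0$,
\[
h^2-K^2\le\sum_{j=1}^{2m}p_j\E H_j(\zeta)\le\|p(\mathsf Z)\|_{L^2}\sum_{j=1}^{2m}|\E H_j(\zeta)|.
\]
By H\"older's inequality and (H4), $\|p(\mathsf Z)\|_{L^2}\le\|K^2-\mathsf Z^2\|_{L^4}\|q(\mathsf Z)\|_{L^8}^2\le(K^2+4)7^{m-1}$. Finally, $K^2\le4m$ by (H1).
\end{proof}

Take $k=2m$ and apply both lemmas to $Pv/\|Pv\|$. Using $G=GP$ and $K^2\le4m$, we obtain, for all $v$,
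\begin{equation}
\label{eq:modulus}
\|v\|_\Omega^{2m}\le C^{2m}\,\frac D\delta\,\|Pv\|^{2m-1}\,\|Gv\|.
\end{equation}

The last lemma controls the sampling error. It is stated in the generality needed for Theorem~\ref{thm:exp}.

\begin{lemma}
\label{lem:samp}
Take $q$ disjoint batches of $n$ quadruples each, at fixed positions of $\pi$. Let $\hat M_\ell$ be the average of $\hat M$ over batch $\ell$. Put $x_\ell=\|\hat M_\ell-M\|$ and $\tilde x_\ell=\E[x_\ell^2\mid\pi]^{1/2}$. Then
$\|q^{-1}\sum_\ell\tilde x_\ell\|_{L^{2q}}\le CB/\sqrt n$.
\end{lemma}

\begin{proof}
Given $\pi$, the quadruples are independent. Hence $\tilde x_\ell\le y_\ell+B/\sqrt n$, where $y_\ell$ is the norm of the average of $M(\mathbf i)-M$ over the batch. Each summand has norm at most $2B$. The eight labels of two different quadruples have a law within total variation distance $28/J$ of eight independent uniform labels. Under the latter law, the inner product of the two summands has mean zero. Thus $\E y_\ell^2\le4B^2/n+224B^2/J\le CB^2/n$.

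The mean $\bar y=q^{-1}\sum_\ell y_\ell$ depends on $4nq$ positions of $\pi$, and a transposition changes it by at most $4B/(nq)$. Revealing these positions one at a time gives a martingale with increments bounded by $4B/(nq)$, as in \citet{maurey}. By Azuma's inequality, $\bar y-\E\bar y$ is sub-Gaussian with variance proxy $64B^2/(nq)$. Its $L^{2q}$ norm is therefore at most $CB/\sqrt n$.
\end{proof}

\paragraph{Conclusion.} For every $b$,
\begin{equation}
\label{eq:err}
\hat\psi(b)-\psi_0=(b^\circ-b)^\top\Lambda_F(\eta_1-\eta_0)+e^\top(V_1-V_0)-b^\top(U_1-U_0).
\end{equation}
For fixed $v$, Assumption~\ref{as:lev} and convexity give
\begin{equation}
\label{eq:hold}
\begin{aligned}
\E\{v^\top\Lambda_F(\eta_1-\bar\eta)\}^2&\le\Delta^2\|v\|_\Omega^2,\\
\E\big[\{v^\top\Lambda_F(\eta_0-\bar\eta)\}^2\mid\pi\big]&\le\frac2J\sum_{i\ge2}\E\{v^\top\Lambda_F(\eta_i-\bar\eta)\}^2=2\|v\|_\Omega^2.
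\end{aligned}
\end{equation}
Put $v=b^\circ-\hat b$. Given $\pi$, this vector is independent of unit $1$ and of the held-out donors. Also $\E\|U_0\|^2$ and $\E\|V_0\|^2$ are at most $2/J$. Averaging \eqref{eq:err} over unit $1$ therefore yields
\[
\mathcal B(\hat\psi^{cu})\le(\Delta+\sqrt2)\,\E\|v\|_\Omega+CD/\sqrt J .
\]

Let $x=\|(\bar G,\bar g)-M\|$. Lemma~\ref{lem:samp} with $q=1$ and $n=N$ gives $\E x\le C^m/\sqrt J$. For $\|b\|\le D$, the vectors $\bar g-\bar Gb$ and $g-Gb$ differ by at most $2Dx$. Since $g=Gb^\circ$ and $b^\circ$ is feasible, $\|Gv\|\le4Dx$. Insert this in \eqref{eq:modulus}, first with $\|Pv\|\le2D$ and then, if $\lambda>0$, with $\|Pv\|\le\|v\|_\Omega/\lambda$. This gives
\[
\|v\|_\Omega\le CD\,(Dx/\delta)^{1/(2m)},\qquad
\|v\|_\Omega\le C^{2m}D^2\delta^{-1}\lambda^{1-2m}x .
\]
Take expectations, using Jensen's inequality in the first bound. The theorem follows, because $r_m(J,\lambda/C)\ge J^{-1/2}$. \qed

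\section*{Proof of Theorem \ref{thm:low}}

We combine the Gaussian non-identifiability of \citet{reiersol} with moment matching by Gauss quadrature, as used for lower bounds by \citet{dks} and \citet{wu}. Let $4\lambda\le a\le1/5$ with $a>0$, let $0<u\le1/2$, and put $a'=(1-u)a$. The donors' factors $\mu_i$ are i.i.d.\ scalars with the law in (H2), and there are no covariates. In process $0$,
\[
2F_{i,t}=a\mu_i+\sqrt{1-a^2}\,\tilde\mu_i^F,\qquad
2Y^{(0)}_{i,s}=a'\mu_i+\sqrt{1-a'^2}\,\tilde\mu_i^Y,
\]
where the domain-specific factors are independent standard normal variables. Process $1$ interchanges $a$ and $a'$. Let $\mu_1$ be normal with variance $1$, and with mean $\Delta a'/(2a)$ in process $0$ and $\Delta/2$ in process $1$. Set $\alpha_s=-\E Y^{(0)}_{1,s}$.

Both processes lie in $\mathcal P(K,\Delta,D,\lambda)$. Indeed, $\Sigma=1$, the donors satisfy $|\mu_i|\le h_m$, and
\[
a/a'\le2,\qquad a'/2\ge\lambda,\qquad \E\mu_1^2\le\Delta^2,\qquad \E e^{\|U_i\|^2}\le\sqrt2,\qquad \E\|V_i\|^4\le3/16 .
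\]
The treated unit's data have the same Gaussian law in both processes, so $\E[\hat\psi\mid\mathcal D]$ is the same function of $\mathcal D$. The two values of $\psi_0$ differ by $\Delta(a^2-a'^2)/(4a)\ge\Delta au/4$.

Let $f_0,f_1$ be the densities of a donor's pair $(2F_{i,1},2Y_{i,1})$ with respect to the standard normal law on $\mathbb R^2$. By (H3),
\[
f_0(x,y)-f_1(x,y)=\sum_{j,l}(a^ja'^l-a'^ja^l)\,c_{jl}\,H_j(x)H_l(y),\qquad c_{jl}=\E[H_j(\mu_i)H_l(\mu_i)].
\]
If $j+l<2m$, then $c_{jl}=1\{j=l\}$ by (H2), and the term vanishes. In general, $|a^ja'^l-a'^ja^l|\le u(2a)^{j+l}$. By (H3) on the diagonal and (H1),
\[
\sum_{j,l}2^{-j-l}c_{jl}^2\le\E\Big\{\sum_j2^{-j}H_j(\mu_i)^2\Big\}^2=\tfrac43\,\E e^{2\mu_i^2/3}\le\tfrac43e^{8m/3}.
\]
Since $24a^2\le1$, (H4) gives $\|f_0-f_1\|_{L^4}^2\le\frac43e^{8m/3}u^2(24a^2)^{2m}$. Jensen's inequality over $\mu_i$ gives $\log f_0(x,y)\ge-a^2(x^2+y^2+2)$, so $\|1/f_0\|_{L^2}\le C$. For one donor, the chi-squared divergence therefore satisfies
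\[
\chi^2\le\|f_0-f_1\|_{L^4}^2\,\|1/f_0\|_{L^2}\le u^2(C_1a)^{4m}
\]
with a universal $C_1\ge5$.

Choose $a=\max\{4\lambda,\,C_1^{-1}J^{-1/(4m)}\}$ and $u=\frac12(C_1a)^{-2m}J^{-1/2}$. These values meet the restrictions above, and $J\chi^2\le1/4$. The two laws of $\mathcal D$ then have chi-squared divergence at most $e^{1/4}-1$, and hence total variation distance at most $1/2$. By Le Cam's two-point inequality, one of the processes has
\[
\mathcal B(\hat\psi)\ge\frac{\Delta au}{16}=\frac{\Delta}{32C_1}\,r_m(J,4C_1\lambda).
\]
\qed

\section*{Proof of Corollary \ref{cor}}

For the upper bound, take $m=\lceil K^2\rceil+1$ in Theorem~\ref{thm:up}. By (H1), $h_{m+1}^2\ge K^2+1$, so $\delta=1$. For the lower bound, take $m=\max\{2,\lfloor K^2/4\rfloor+1\}$ in Theorem~\ref{thm:low}. Then $4m\ge K^2$, and $h_m\le K$ by (H1) and $h_2=1$. \qed

\section*{Proof of Theorem \ref{thm:exp}}

We keep the notation from the proof of Theorem~\ref{thm:up}, and note that $L=\lfloor J/(24n)\rfloor\ge1$. If $C_0$ is large, \eqref{eq:modulus} gives $\|Gv\|\ge\gamma\|Pv\|$ for all $v$. So $G$ has exactly $\operatorname{rank}P$ nonzero singular values, each at least $\gamma$. Moreover $B/(\gamma\sqrt n)\le C(e^4/C_0)^m$, which is smaller than any given universal constant once $C_0$ is large.

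\paragraph{The pilot.} Let $x_{\rm med}$ be the median of the $2L-1$ pilot errors $x_\ell$, and let $x_*=\|\hat G_*-G\|$. At least $L$ pilot averages lie within $x_{\rm med}$ of $G$, so the selected ball has radius at most $2x_{\rm med}$. Two sets of $L$ pilot batches must intersect, so $x_*\le3x_{\rm med}$. Also $x_{\rm med}^{2L}\le\sum_I\prod_{\ell\in I}x_\ell^2$, where $I$ ranges over the at most $4^L$ sets of $L$ pilot batches. Conditional independence given $\pi$, the arithmetic--geometric mean inequality and Lemma~\ref{lem:samp} bound the mean of each product by $(CB/\sqrt n)^{2L}$. Hence
\begin{equation}
\label{eq:pilot}
\|x_*\|_{L^{2L}}\le CB/\sqrt n\le\gamma/16 .
\end{equation}

Let $\mathcal F$ be generated by $\pi$ and the pilot data. Given $\mathcal F$, the update batches, the held-out donors and unit $1$ are independent. For an update batch put $\nu_\ell=2(x_*+x_\ell)/\gamma$. For any set $I$ of $q\ge1$ update batches, the same three tools and \eqref{eq:pilot} give
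\begin{equation}
\label{eq:prod}
\Big\|\prod_{\ell\in I}\nu_\ell\Big\|_{L^2}
\le\Big(\frac2\gamma\Big\|x_*+\frac1q\sum_{\ell\in I}\tilde x_\ell\Big\|_{L^{2q}}\Big)^q
\le\Big(\frac{CB}{\gamma\sqrt n}\Big)^q\le4^{-q}.
\end{equation}

\paragraph{Bounding the mean squared error.} The map $\hat P=\hat G^\dagger\hat G_*$ is the orthogonal projection onto the span of the retained right singular vectors, and every $b_\ell$ lies in its range. Put $R_\ell=\hat G^\dagger(\hat G_*-\hat G_\ell)$. Since $\|\hat G^\dagger\|_\op\le2/\gamma$, we have $\|R_\ell\|_\op\le\nu_\ell$. For every vector $b$,
\begin{equation}
\label{eq:rec}
b_\ell-b=R_\ell(b_{\ell-1}-b)-(b-\hat Pb)+\hat G^\dagger(\hat g_\ell-\hat G_\ell b).
\end{equation}
Take $b=b^\circ$. Because $g=Gb^\circ$, the last term has norm at most $2D\nu_\ell$. So $d_\ell=\|b_\ell-b^\circ\|+2D$ satisfies $d_0\le3D$ and $d_\ell\le\nu_\ell d_{\ell-1}+3D$. Iterating and using \eqref{eq:prod},
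\begin{equation}
\label{eq:second}
\big(\E\|b_L-b^\circ\|^2\big)^{1/2}\le3D\sum_{q\ge0}4^{-q}=4D.
\end{equation}
Together with \eqref{eq:err} and \eqref{eq:hold}, this proves the bound on the mean squared error.

\paragraph{Bounding the bias.} Let $\bar v=\E[b^\circ-b_L\mid\mathcal F]$. By conditional independence, \eqref{eq:err} and \eqref{eq:hold},
\begin{equation}
\label{eq:bias}
|\E\hat\psi^{it}-\psi_0|\le(\Delta+\sqrt2)\,\E\|\bar v\|_\Omega\le3\Delta\,\E\|P\bar v\|.
\end{equation}
The event $\mathcal E=\{x_*\le\gamma/4\}$ belongs to $\mathcal F$. By \eqref{eq:pilot} and Markov's inequality, its complement has probability at most $4^{-2L}$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, the complement contributes at most $4D\cdot4^{-L}$ to $\E\|P\bar v\|$.

On $\mathcal E$, Weyl's inequality shows that exactly $\operatorname{rank}P$ singular values are retained, each at least $3\gamma/4$. Any $b$ in the range of $\hat P$ is thus of the form $\hat G_*^\top w$ with $\|w\|\le4\|b\|/(3\gamma)$, where $\top$ denotes the adjoint. Since $G^\top w$ lies in the range of $P$,
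\[
\|b-Pb\|\le\|(\hat G_*-G)^\top w\|\le\|b\|/3 .
\]
So $P$ maps the range of $\hat P$ bijectively onto the range of $P$. In particular there is an $\mathcal F$-measurable $b^*$ with $\hat Pb^*=b^*$, $Pb^*=Pb^\circ$ and $\|b^*\|\le2D$.

Lemma~\ref{lem:eq} gives $g(\mathbf i)=G(\mathbf i)b^*$ for \emph{every} quadruple $\mathbf i$. With $b=b^*$, the second term of \eqref{eq:rec} therefore vanishes, and the third has mean zero given $\mathcal F$. By conditional independence of the batches,
\[
\E[b_L-b^*\mid\mathcal F]=-\E[R_L\cdots R_1\mid\mathcal F]\,b^*\qquad\text{on }\mathcal E .
\]
By \eqref{eq:prod}, the event $\mathcal E$ contributes at most $2D\cdot4^{-L}$ to $\E\|P\bar v\|$. Hence $\E\|P\bar v\|\le6D\cdot4^{-L}$, and \eqref{eq:bias} completes the proof. \qed

\section*{Proof of Theorem \ref{thm:explow}}

Let the donors' factors be i.i.d., equal to $1$ and to $-1$ with probability $z/2$ each, and equal to $0$ otherwise. Let $\mu_1=\Delta/K$. In process $\pm$, set $F_{i,t}=\mu_i$, $Y^{(0)}_{i,s}=\pm\mu_i$ and $\alpha_s=\mp\Delta/K$. For $z\in[K^{-2},1]$, both processes belong to $\mathcal P(K,\Delta,D,\lambda)$.

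The difference $p(z)$ between the two biases is a polynomial in $z$ of degree at most $J$. At $z=0$ the two processes produce identical data, so $|p(0)|=2\Delta/K$. Chebyshev's extremal inequality states that a polynomial of degree at most $J$ that is bounded by $1$ in absolute value on $[-1,1]$ is bounded by $(|y|+\sqrt{y^2-1})^J$ at any real $y$ with $|y|\ge1$. Mapping $[K^{-2},1]$ affinely onto $[-1,1]$ sends $0$ to a point with $|y|=(K^2+1)/(K^2-1)$. Therefore
\[
\frac{2\Delta}K\le\Big(\frac{K+1}{K-1}\Big)^J\max_{K^{-2}\le z\le1}|p(z)|,
\]
and the maximum is at most twice the worst-case absolute bias. \qed

\end{document}
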